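\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sn}{\operatorname{sn}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\epsilon}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nL}[1]{\|#1\|_{L^2}}

\title{Identification of Wide Shallow Neural Networks with Biases\\ from One Query per Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

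\begin{document}
\maketitle

\begin{abstract}
A shallow network with $D$ inputs, $m$ unit-norm weights and $m$ biases has $mD$ free parameters. Fornasier, Klock, Mondelli and Rauchensteiner identify such a network from $O(Dm^2\log^2m)$ queries when the activation is smooth, the weights are random, $m\log^2m=O(D^2)$, and the Hessians satisfy a spectral condition. A later algorithm of Liu handles every width with polynomially many queries. We show that $mD+m\operatorname{polylog}m$ queries suffice, in polynomial time, for every width and all weights that are pairwise separated by a constant angle. No spectral condition is needed. The number of queries does not depend on the target accuracy, and the error is linear in the error of the answers. For random networks of polynomial width the count is $(1+o(1))mD$, and we prove that $mD$ queries are necessary. The method first learns the restriction of the network to a random subspace of small dimension, where a high order finite difference makes the neurons almost orthogonal. It then recovers each coordinate of all weights from exactly $m$ further queries. A non-adaptive variant attains the minimax rate under Gaussian noise, up to logarithmic factors.
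\end{abstract}

\section{Introduction}

In the teacher-student model, one observes input-output pairs of an unknown network and tries to find its parameters. When the inputs may be chosen, the basic cost is the number of queries. Counting degrees of freedom suggests that about one query per parameter should be enough. For analytic activations this is known up to a factor of two if computation is free \cite{Sontag,GT}. For wide networks with smooth activations, however, the known guarantees for efficient algorithms need far more queries.

We study this gap for the teacher network
\begin{equation}\label{eq:f}
f:\R^D\to\R,\qquad f(x)=\sum_{k=1}^m g(\ip{w_k}{x}+\tau_k),
\end{equation}
with a known activation $g$, unknown weights $w_k$ and unknown bounded biases (or shifts) $\tau_k$. The main theorem of Fornasier, Klock, Mondelli and Rauchensteiner \cite{FKMR} recovers these parameters from $O(Dm^2\log^2m)$ queries. It requires weights drawn uniformly from the sphere, a width with $Cm\log^2m\le D^2$, and a learnability condition on the Hessians of $f$ whose verification is left open. The running time is stated to be polynomial for $m=O(D)$.

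\paragraph{Main contributions.}
We remove the restriction on the width and the learnability condition, and we replace randomness of the weights by pairwise separation. We also reduce the number of queries to the optimum, including its leading constant. For random weights the result reads as follows.

\begin{theorem}[Informal]\label{thm:informal}
Let $f$ be as in \eqref{eq:f}, with independent uniform weights on the sphere and $D\le m\le\exp(D^{1/75})$. With high probability, $(1+o(1))\,mD$ queries suffice to compute all weights and shifts to any accuracy $\eps$ in time $\poly(m,D)\log(1/\eps)$. No algorithm whose error is linear in the error of the answers can use fewer than $mD$ queries from a bounded set.
\end{theorem}

The precise statements are Theorem~\ref{thm:main} and Proposition~\ref{prop:lower}. In the range of widths covered by \cite{FKMR}, the query bound improves by a factor of order $m\log^2m$. Our queries have norm at most $\sqrt D\operatorname{polylog}m$, against order $\sqrt D$ for the Gaussian queries of \cite{FKMR}. If the answers carry Gaussian noise of variance $\sigma^2$, then $\widetilde O(D(m+\sigma^2/\eps^2))$ non-adaptive queries give accuracy $\eps$ (Theorem~\ref{thm:noisy}). The exponents in the logarithmic factors and in the running time are large, so these results are asymptotic in nature.

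\paragraph{Related work.}
Identifiability of shallow networks from all input-output pairs goes back to Sussmann \cite{Sussmann}. For analytic models with $P$ parameters, $2P+1$ generic samples carry the same information \cite{Sontag}. Grohs and Tr\"odler \cite{GT} prove that so many samples also give Lipschitz stability for $\tanh$ networks, and that projected gradient descent and Gauss--Newton converge from a sufficiently close starting point. These guarantees are local. Global guarantees have come from Hessians \cite{FVD,FKMR}, from tensor decomposition \cite{JSA}, and from gradient training with nearly orthogonal weights \cite{OSSW}.

The strongest result we know at arbitrary width is due to Liu \cite{Liu}. His Fourier search learns a sum of $m$ ridge functions with unknown Lipschitz profiles and directions separated by $\gamma$. It uses a number of queries that is an unspecified polynomial in $m$, $D$, $1/\gamma$ and $1/\eps$, and it tolerates inverse polynomial errors. His model is more general than \eqref{eq:f}, and polynomial-time recovery of the directions at every width already follows from his work. For the model \eqref{eq:f}, we add the optimal query count, its independence of $\eps$, the running time logarithmic in $1/\eps$, and the near-optimal behavior under noise.

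For the ReLU activation, Chen, Klivans and Meka \cite{CKM} learn any shallow network from polynomially many queries. Daniely and Granot \cite{DG} need only $O(mD+m\log(1/\delta))$ queries, where $\delta$ quantifies general position. Both rely on the kinks of the network. The attack in \cite{ADFM} extends this geometric approach to activations that are almost linear outside a narrow region. We assume no such structure; for example, $g=\sin$ is allowed.

\paragraph{Technical tools and innovations.}
\emph{\underline{Restricted network:}} We restrict $f$ to a random subspace of dimension $O(\log m/\log\log m)$, where a grid search for a single neuron takes polynomial time. Projecting and then lifting is a familiar strategy for Gaussian mixtures \cite{Dasgupta,KMV}. The difficulty here is that the $m$ neurons add up coherently. The variance of the network can be of order $m^2$, so a direct correlation test costs about $m^2$ samples. We apply a finite difference of logarithmic order with a random step. It makes the neurons almost orthogonal, which lowers the variance to about $m$, and each neuron still determines its parameters stably.

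That vanishing moments make ridge functions almost orthogonal is known from lower bound constructions \cite{DKS,SX}. Discarding low frequencies, with affine functions as the only obstruction, is also central in \cite{Liu}. What we need beyond these ideas is that the filter, and all the losses it causes, cost only powers of $\log m$. The search itself is a form of matching pursuit \cite{MZ} with the classical median-of-means estimator.

\emph{\underline{Weight identification:}} Once the restriction is known, so are the inputs of all neurons at every point of the subspace. We select $m$ such points by the determinant swapping method of \cite{AK} and move them slightly along the $j$-th axis. This gives a well-posed system of $m$ equations for the $j$-th coordinates of the $m$ weights. Solving the nonlinear system avoids any error from numerical differentiation.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $s_{\min}(J)=\min_{\|v\|=1}\|Jv\|$, and $J^+$ for the pseudoinverse. The projection onto a closed convex set $\mathcal K$ is $P_{\mathcal K}$. For nonzero vectors, $\sn(a,a')=\dist(a,\R a')/\|a\|$ is the sine of the angle between their spans. It equals $\|P_{\R a}-P_{\R a'}\|$, so it is symmetric and obeys the triangle inequality. The symbol $\widetilde O$ hides logarithmic factors.

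\section{Network model and main result}\label{sec:model}

Let $m,D\ge2$ and $\tau_\infty>0$. We consider the network \eqref{eq:f} with shifts in $I=[-\tau_\infty,\tau_\infty]$, and write $W=[w_1|\dots|w_m]$ and $\tau=(\tau_1,\dots,\tau_m)$. Our assumptions on the network are the following.

\begin{enumerate}[label=\textbf{(M\arabic*)},leftmargin=1.4cm]
\item\label{M1} $g\in C^2(\R)$ and $\kappa:=\max\{1,\|g'\|_\infty,\|g''\|_\infty\}<\infty$.
\item\label{M2} If $t_1,t_2\in I$ and $\varsigma\in\{\pm1\}$ satisfy $g''(t+t_1)=g''(\varsigma t+t_2)$ for all $t\in\R$, then $\varsigma=1$ and $t_1=t_2$.
\item\label{M3} $\|w_k\|\le1$ and $\dist(w_k,\R w_l)\ge\gamma$ for all $k\ne l$, where $\gamma\in(0,1]$.
\end{enumerate}

Condition \ref{M2} says that a neuron, known up to an affine function, determines its sign and its shift. For $\tanh$ and the sigmoid it holds for every $\tau_\infty$. Indeed, $g''$ has a unique maximizer and a unique minimizer, and a reflection reverses their order. By comparison, \cite{FKMR} allows $\tau_\infty\approx0.6$ for $\tanh$.

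More generally, \cite{FKMR} assumes that $g\in C^3$ has bounded derivatives and that $g''$ is strictly monotonic on $I$. Then $t=0$ gives $t_1=t_2$, and $\varsigma=-1$ would make $g''$ even about $t_1$. This can only happen at an endpoint of $I$ where $g'''$ vanishes. The method of \cite{FKMR} reads the signs from $g'''(\tau_k)$ and does not apply to this case either. Apart from it, \ref{M1}--\ref{M2} cover all activations of \cite{FKMR}.

Independent uniform weights on the sphere satisfy \ref{M3} with $\gamma=1/2$ with probability at least $1-m^2e^{-D/8}$, by \eqref{eq:cap} and a union bound.

Access to the network is modeled as follows.

\begin{enumerate}[label=\textbf{(G\arabic*)},leftmargin=1.4cm]
\item\label{G1} We know $g$, $\tau_\infty$, $m$ and $\gamma$. Time is counted in operations on real numbers. Evaluating $g$ or $g'$ and drawing a Gaussian variable are single operations.
\item\label{G2} A query at $x$ returns $f(x)+\xi_0+\xi$. The error $\xi_0$ satisfies $|\xi_0|\le\eta$ and may depend arbitrarily on $f$, on $x$, and on earlier queries and answers. The noise $\xi\sim\mathcal N(0,\sigma^2)$ is drawn afresh for each query.
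\end{enumerate}
The exact queries of \cite{FKMR} are the case $\eta=\sigma=0$. Our algorithms are governed by one large integer $\La$, from which we derive
\begin{equation}\label{eq:rT}
r=1+\Big\lceil\frac{10\log m}{\log\La}\Big\rceil,\qquad T=\gamma\sqrt\La .
\end{equation}

\begin{algo}[Network reconstruction]\label{alg:main}
The inputs are $\La$ and a number of iterations $t\ge1$.
\begin{enumerate}[nosep]
\item Draw $A\in\R^{D\times r}$ with independent $\mathcal N(0,T^{-2})$ entries, and let $h(y)=f(Ay)$.
\item Estimate the parameters of $h$ to accuracy $\La^{-23}m^{-3/2}$ (Section~\ref{sec:init}).
\item Refine them by $t$ Newton-type steps on one new batch of queries (Section~\ref{sec:local}).
\item Select $m$ points $y_i$ of this batch. Query $f$ near each $Ay_i$, once along each coordinate axis, and solve for $W$ (Section~\ref{sec:lift}).
\end{enumerate}
Return the weights $\widetilde W$ from step 4 and the shifts $\tilde\tau$ from step 3.
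\end{algo}

\begin{theorem}[Main result]\label{thm:main}
Assume \ref{M1}--\ref{M3} and \ref{G1}--\ref{G2} with $\sigma=0$. There is a constant $C$, depending only on $g$ and $\tau_\infty$, with the following property. Let $\La=\lceil C\gamma^{-2}\log m\rceil$ and $\eta\le\La^{-50}m^{-3/2}$. Then Algorithm~\ref{alg:main} makes at most
\[
mD+m\La^{74}
\]
queries, which do not depend on $t$, and takes time $t\cdot\poly(m,D,1/\gamma)$. With probability at least $1-1/m$, all queries have norm at most $\La^8\sqrt D$ and, after relabeling the neurons,
\begin{equation}\label{eq:main}
\|\widetilde W-W\|_F+\|\tilde\tau-\tau\|\le\La^{33}m^3\sqrt D\,\big(\eta+2^{-t}\big).
\end{equation}
\end{theorem}

The probability refers only to the randomness of the algorithm, and the degree of the polynomial is an absolute constant. For $\eta=0$, one finite set of answers determines the parameters exactly, as the limit $t\to\infty$. For $\gamma=1/2$ and $\log m\le D^{1/75}$ we have $\La^{74}=o(D)$, which gives the upper bound in Theorem~\ref{thm:informal}.

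At the price of a polylogarithmic factor in the number of queries, the polynomial amplification of $\eta$ in \eqref{eq:main} disappears and random noise can be allowed.

\begin{theorem}[Noisy non-adaptive queries]\label{thm:noisy}
Assume \ref{M1}--\ref{M3} and \ref{G1}--\ref{G2}. There is a constant $C$, depending only on $g$ and $\tau_\infty$, with the following property. Let $\eps\in(0,1]$, $\La=\lceil C\gamma^{-2}\log(mD(1+\sigma)/\eps)\rceil$ and $\eta\le\La^{-29}\eps$. There is an algorithm that makes at most
\[
\La^{76}D\,\big(m+\sigma^2/\eps^2\big)
\]
non-adaptive queries and takes time $\poly(m,D,\La)(1+\sigma^2/\eps^2)$. With probability at least $1-1/m$, all queries have norm at most $\La^8\sqrt D$ and, after relabeling, the output satisfies
\begin{equation}\label{eq:noisy}
\max_k\big(\|\tilde w_k-w_k\|+|\tilde\tau_k-\tau_k|\big)\le\eps .
\end{equation}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main} by combining the results of the next two sections. From now on, $\La$ is an integer that exceeds a sufficiently large constant depending only on $g$ and $\tau_\infty$. We use this without comment to absorb constants into powers of $\La$.

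\section{Identification of the restricted network}

The restriction $h(y)=f(Ay)$ has the same shifts as $f$ and the weights $a_k=A^\top w_k$:
\begin{equation}\label{eq:h}
h(y)=\sum_{k=1}^m g(\ip{a_k}{y}+\tau_k),\qquad y\in\R^r.
\end{equation}
Put $\theta_k=(a_k,\tau_k)$, $\bth=(\theta_1,\dots,\theta_m)$ and $\Theta=\{a\in\R^r:\|a\|\le1\}\times I$.

\begin{definition}
A network of the form \eqref{eq:h} is \emph{$\La$-regular} if $2\le r\le\La-1$, $2\le m\le e^{\La/2}$, all $\theta_k$ lie in $\Theta$, and $\dist(a_k,\R a_l)\ge1/\La$ for $k\ne l$.
\end{definition}

In a $\La$-regular network, $\|a_k\|\ge1/\La$ and $\sn(a_k,a_l)\ge1/\La$ for $k\ne l$. Sections~\ref{sec:init} and~\ref{sec:local} apply to every such network, whether or not $r$ is given by \eqref{eq:rT}.

\begin{lemma}[Random restriction]\label{lem:proj}
Assume \ref{M3} and $\La\ge C\gamma^{-2}\log m$ with $C$ large. Let $A$ be as in Algorithm~\ref{alg:main}. Then $r\le\La-2$ and $\La^r\le\La^2m^{10}$. With probability at least $1-1/(2m)$, the network $h$ is $\La$-regular, $\max_k\|a_k\|\le1/2$, and $\|A\|_F\le\sqrt{Dr}$.
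\end{lemma}

\subsection{Parameter initialization}\label{sec:init}

A \emph{sample} is a pair $\omega=(y,z)$ of independent vectors $y\sim\mathcal N(0,\La^{12}\Id_r)$ and $z\sim\mathcal N(0,\La^4\Id_r)$. The space $L^2$ always refers to this distribution. For $\theta=(a,\tau)\in\R^r\times\R$, define the \emph{filtered neuron}
\begin{equation}\label{eq:Phi}
\Phi_\theta(\omega)=\sum_{j=-\La}^{\La}(-1)^jb_j\,g(\ip{a}{y+jz}+\tau),\qquad b_j=4^{-\La}\binom{2\La}{\La+j}.
\end{equation}
This is a normalized central difference of order $2\La$, and $\sum_jb_j=1$. The sum $\sum_k\Phi_{\theta_k}(\omega)$ can be computed from $2\La+1$ values of $h$. Set $\zeta=\La^{-\La}$. The method rests on the next two lemmas.

\begin{lemma}[Almost orthogonality]\label{lem:orth}
Let $\theta=(a,\tau)$ and $\theta'=(a',\tau')$ satisfy $\|a\|,\|a'\|\le2$ and $\dist(a,\R a')\ge1/(5\La^2)$. Then $|\E[\Phi_\theta\Phi_{\theta'}]|\le\zeta$.
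\end{lemma}

\begin{lemma}[Stability of one neuron]\label{lem:stab}
Let $\theta=(a,\tau)$ and $\theta'=(a',\tau')$ lie in $\Theta$, with $\max\{\|a\|,\|a'\|\}\ge1/\La$. Then
\[
\La^{-7}\|\theta-\theta'\|\le\nL{\Phi_\theta-\Phi_{\theta'}}\le\La^7\|\theta-\theta'\|.
\]
\end{lemma}

By the first lemma, each neuron can be fitted separately while the others act as noise of variance $m\poly(\La)$. By the second, a good fit has nearly the right parameters, including the sign of the weight. Algorithm~\ref{alg:init} in Appendix~\ref{app:init} carries out this fit on successively finer grids.

\begin{proposition}[Parameter initialization]\label{prop:init}
Let $h$ be $\La$-regular, $\eps\in[e^{-\La},1]$, $\sigma\le e^\La$ and $\eta\le\La^{-27}\eps$. Algorithm~\ref{alg:init} makes at most $\La^{73}(m+\sigma^2/\eps^2)$ non-adaptive queries to $h$ and takes time $\La^{O(r)}\poly(m)(1+\sigma^2/\eps^2)$. With probability at least $1-e^{-\La}$, all queries have norm at most $\La^7$ and, after relabeling, the output satisfies $\max_k\|\hat\theta_k-\theta_k\|\le\eps$.
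\end{proposition}

\subsection{Local convergence}\label{sec:local}

Each refinement of the grid consumes new queries. To reach every accuracy from one batch, we switch to Newton's method with a frozen Jacobian. For a map $H$, data $d$, a matrix $J$ and a closed convex set $\mathcal K$, this is the iteration
\begin{equation}\label{eq:chord}
v^{(i+1)}=P_{\mathcal K}\Big(v^{(i)}+J^+\big(d-H(v^{(i)})\big)\Big).
\end{equation}
Draw $m\La^{30}$ new samples, and list their $N_0=(2\La+1)m\La^{30}$ points $y+jz$ as $y_1,\dots,y_{N_0}$. Let $H(v)\in\R^{N_0}$ be $N_0^{-1/2}$ times the vector of values, at these points, of the network with parameters $v\in\R^{m(r+1)}$. Let $d$ be $N_0^{-1/2}$ times the vector of answers. Given the output $\hat\bth$ of Algorithm~\ref{alg:init}, take $J=H'(\hat\bth)$, and let $\mathcal K$ be the closed ball of radius $\La^{-23}/m$ about $\hat\bth$. Denote by $\tilde\bth=(\tilde a_k,\tilde\tau_k)_k$ the result of $t$ steps of \eqref{eq:chord} started at $\hat\bth$.

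\begin{proposition}[Local convergence]\label{prop:local}
Let $h$ be $\La$-regular and $\sigma=0$. With probability at least $1-e^{-\La}$, we have $\kappa(1+\|y_i\|)\le\La^7$ for all $i$, and every $\hat\bth$ with $\max_k\|\hat\theta_k-\theta_k\|\le\La^{-23}m^{-3/2}$ gives
\[
s_{\min}(J)\ge\La^{-8},\qquad\|\tilde\bth-\bth\|\le2\La^8\big(\eta+2^{-t}\big).
\]
\end{proposition}

\section{Identification of the weights}\label{sec:lift}

At this point the shifts and the projections $A^\top w_k$ are known. The matrix
\[
Q=\big(g'(\ip{\hat a_k}{y_i}+\hat\tau_k)\big)_{i,k}\in\R^{N_0\times m}
\]
consists of $m$ columns of $\sqrt{N_0}\,J$, so $s_{\min}(Q)\ge\La^{-8}\sqrt{N_0}$. Lemma~\ref{lem:rows} selects $m$ of its rows that form a matrix $B$ with
\begin{equation}\label{eq:B}
s_{\min}(B)\ge\nu:=\frac{1}{2\La^8\sqrt m}.
\end{equation}
Renumber the points so that these rows belong to $y_1,\dots,y_m$. With $\beta=\La^{-9}m^{-3/2}$, we query the $mD$ values
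\begin{equation}\label{eq:liftq}
f(Ay_i+\beta e_j)=\sum_{k=1}^m g\big(\ip{a_k}{y_i}+\tau_k+\beta W_{jk}\big),\qquad i\le m,\quad j\le D.
\end{equation}
For fixed $j$, the only remaining unknown is the $j$-th row of $W$. Define $G:\R^m\to\R^m$ by
\[
G(v)_i=\sum_{k=1}^m g(\ip{\tilde a_k}{y_i}+\tilde\tau_k+v_k).
\]
We run $t$ steps of \eqref{eq:chord} from $0$, with the map $G$, the matrix $B$, the set $[-\beta,\beta]^m$, and the $m$ answers for this $j$ as data. The result, divided by $\beta$, is the $j$-th row of $\widetilde W$.

\begin{proposition}[Weight recovery]\label{prop:lift}
On the event of Proposition~\ref{prop:local}, and for $\hat\bth$ as in that proposition,
\[
\|\widetilde W-W\|_F\le13\La^{32}m^3\sqrt D\,\big(\eta+2^{-t}\big).
\]
\end{proposition}

Propositions~\ref{prop:local} and~\ref{prop:lift} are proved in Appendix~\ref{app:local}.

\section{Lower bounds}

The following bounds hold for adaptive randomized algorithms with unlimited computation, given by Borel maps. By a \emph{random network} we mean one whose weights and shifts are independent and uniform on $\mathbb S^{D-1}$ and $I$. Recovery is always up to relabeling. The proofs use standard arguments and are given in Appendix~\ref{app:lower}.

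\begin{proposition}\label{prop:lower}
Assume \ref{M1}, and consider an algorithm that makes at most $N$ queries.
\begin{enumerate}[label=(\roman*)]
\item Let $N<mD$, let the queries have norm at most $R$, and let the answers be rounded to multiples of $\eta\in(0,1]$. The algorithm recovers all parameters of a random network to accuracy $K\eta$ with probability at most $C'\eta$. Here $C'$ depends only on $g,\tau_\infty,m,D,R,K$.
\item Let $N<mD$, let $g$ be real analytic, and let the answers be exact. The algorithm recovers a random network exactly with probability zero, wherever it places its queries.
\item Let $\eta=0$ and $\eps\le\gamma/20$, and suppose that some $m$ unit vectors satisfy \ref{M3} with $2\gamma$ in place of $\gamma$. Let the queries have norm at most $R$. If the algorithm achieves \eqref{eq:noisy} with probability at least $3/4$ for every network satisfying \ref{M3}, then
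\[
N\ge\frac{\sigma^2(D-1)^2}{128\,\kappa^2R^2\eps^2}.
\]
\end{enumerate}
\end{proposition}

Parts (i) and (ii) show that the term $mD$ in Theorem~\ref{thm:main} cannot be reduced. Part (iii), with $R=\La^8\sqrt D$, shows that the term $D\sigma^2/\eps^2$ in Theorem~\ref{thm:noisy} is optimal up to powers of $\La$. The same holds for the tolerated error $\eta$ in that theorem, because moving one shift by $3\eps$ changes $f$ by at most $3\kappa\eps$.

\section{Concluding remarks}

For the model of \cite{FKMR}, the number of queries needed by a polynomial-time algorithm is asymptotically equal to the number of parameters, at all widths from $D$ to $\exp(D^{1/75})$. The result has limits. We did not optimize the exponents, the constant $C$ comes from a compactness argument, and we make no claim about practical performance. The activation must be known. Activations with even second derivative, such as the unshifted softplus, violate \ref{M2}, as they violate the assumptions of \cite{FKMR}. It would be interesting to know whether $mD+O(m)$ queries suffice in polynomial time, and whether a nearly linear count is possible for the unknown profiles of \cite{Liu}.

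\appendix

\section{Proofs: Random restriction and filtered neurons}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
The bound on $\La^r$ follows from \eqref{eq:rT}. For large $C$ we also have $2\le r\le2+\log m\le\La-2$ and $m\le e^{\La/2}$.

Fix $k\ne l$, and let $v$ be the component of $w_k$ orthogonal to $w_l$. Then $\|v\|\ge\gamma$, the vector $A^\top v$ is independent of $a_l$, and $\dist(a_k,\R a_l)=\dist(A^\top v,\R a_l)$. Given $a_l$, the component of $A^\top v$ orthogonal to $a_l$ has $r-1$ independent Gaussian coordinates with standard deviation at least $\gamma/T=\La^{-1/2}$. Each has modulus below $1/\La$ with probability at most $\La^{-1/2}$. So separation fails for some pair with probability at most $m^2\La^{-(r-1)/2}\le m^{-3}\le1/(4m)$.

By \eqref{eq:chi}, the two norm bounds fail with probability at most
\[
m\,2^{r/2}e^{-T^2/16}+2^{Dr/2}e^{-T^2Dr/4}.
\]
Since $T^2\ge C\log m$, this is at most $1/(4m)$ for large $C$.
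\end{proof}

We next record some bounds that are used throughout. Let $M(\omega)=\kappa(1+\|y\|+\La\|z\|)\ge1$. From \eqref{eq:Phi} and $\sum_j(-1)^jb_j=0$ we get, for all $\theta$,
\begin{equation}\label{eq:env}
\Phi_{(0,\tau)}=0,\qquad\|\nabla_\theta\Phi_\theta\|\le M,\qquad\|\nabla_\theta^2\Phi_\theta\|\le M^2.
\end{equation}
In particular, $|\Phi_\theta-\Phi_{\theta'}|\le M\|\theta-\theta'\|$ and $|\Phi_{(a,\tau)}|\le M\|a\|$.

We have $M\le\kappa(1+2\La^6\chi)$, where $\chi$ is the norm of a standard Gaussian vector in dimension $2r\le2\La$. Hence $(\E M^8)^{1/8}=O(\kappa\La^{13/2})$. Moreover, $\Prob(M>\La^7)\le2^\La e^{-\La^2/(36\kappa^2)}$ by \eqref{eq:chi}. With the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:M}
\E M^8\le\La^{56},\qquad\Prob(M>\La^7)\le\E\big[M^4\mathbf 1_{M>\La^7}\big]\le\zeta.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:orth}]
Choose a unit vector $u\perp a'$ with $\ip{a}{u}=\dist(a,\R a')$. Write $y=y_\perp+\La^6Zu$, where $Z$ is standard Gaussian and independent of $(y_\perp,z)$. The variable $\Phi_{\theta'}$ does not depend on $Z$, so
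\[
|\E[\Phi_\theta\Phi_{\theta'}]|\le\nL{\E_Z\Phi_\theta}\nL{\Phi_{\theta'}}\le2\La^7\nL{\E_Z\Phi_\theta}.
\]
Put $s=\La^6\ip au\in[\La^4/5,2\La^6]$ and $g_s(t)=\E g(t+sZ)$. Let $\mathrm{He}_n$ be the Hermite polynomials, with $\E\,\mathrm{He}_n(Z)^2=n!$. Differentiating the Gaussian density gives
\[
g_s^{(2\La)}(t)=s^{1-2\La}\,\E\big[g'(t+sZ)\,\mathrm{He}_{2\La-1}(Z)\big],
\qquad\text{so}\qquad
\|g_s^{(2\La)}\|_\infty\le\kappa s^{1-2\La}(2\La)^\La .
\]
Up to sign, $\E_Z\Phi_\theta$ is $4^{-\La}$ times a difference of $g_s$ of order $2\La$ with step $\ip az$. Therefore
\[
|\E_Z\Phi_\theta|\le\big(\ip az/2\big)^{2\La}\|g_s^{(2\La)}\|_\infty .
\]
The variable $\ip az/2$ is centered Gaussian with standard deviation at most $\La^2$, and $\E Z^{4\La}=(4\La-1)!!\le(2\La)^{2\La}$. It follows that
\[
\nL{\E_Z\Phi_\theta}\le\kappa s\,(2\La^3/s)^{2\La}\le2\kappa\La^6(10/\La)^{2\La}.
\]
Finally, $4\kappa\La^{13}(10/\La)^{2\La}\le\zeta$.
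\end{proof}

For a $\La$-regular network and $k\ne l$, the lemma implies
\begin{equation}\label{eq:near}
|\E[\Phi_\theta\Phi_{\theta'}]|\le\zeta\qquad\text{whenever}\quad\|\theta-\theta_k\|,\ \|\theta'-\theta_l\|\le\frac1{10\La^2}.
\end{equation}
Indeed, $\sn(a,a_k)\le\|a-a_k\|/\|a_k\|\le1/(10\La)$, and likewise for $a'$. Thus $\sn(a,a')\ge4/(5\La)$, while $\|a\|\ge1/(2\La)$.

The proof of Lemma~\ref{lem:stab} starts from a statement in two dimensions that does not involve $\La$. For a continuous function $q$ on $\R^2$ of linear growth, let $[q]$ be its distance to the affine functions in the space of square integrable functions for $\mathcal N(0,\Id_2)$. This is a seminorm, and it vanishes only on affine functions.

\begin{lemma}\label{lem:compact}
There is $c_*>0$, depending only on $g$ and $\tau_\infty$, with the following property. For $a\in\R^2$ with $\|a\|\le1$ and $\tau,\tau'\in I$, let
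\[
q(x)=g(x_1+\tau)-g(\ip ax+\tau'),\qquad\Delta=\|(e_1,\tau)-(a,\tau')\|.
\]
Then $|q(x)|\le\kappa\Delta(1+\|x\|)$ and $[q]\ge c_*\Delta$.
\end{lemma}

\begin{proof}
The first bound holds because $g$ is $\kappa$-Lipschitz. If the second fails, there is a sequence with $\Delta_n>0$ and $[q_n]/\Delta_n\to0$. By compactness, we may assume that its parameters converge to some $(a,\tau,\tau')$. Note that $g''\not\equiv0$ by \ref{M2}.

Suppose first that $\lim\Delta_n>0$. By dominated convergence, the limit $q$ is affine. Write $a=(\alpha_1,\alpha_2)$. From $\partial_2^2q=0$ we get $\alpha_2=0$. From $\partial_1^2q=0$ we then get $g''(t+\tau)=\alpha_1^2g''(\alpha_1t+\tau')$ for all $t$. Taking supremum norms shows that $|\alpha_1|=1$. Now \ref{M2} gives $a=e_1$ and $\tau=\tau'$, a contradiction.

Suppose next that $\Delta_n\to0$. Along a subsequence, $q_n/\Delta_n$ converges pointwise to
\[
g'(x_1+\tau)\,(v_1x_1+v_2x_2+v_3)
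\]
for a unit vector $v\in\R^3$. By dominated convergence, this function is affine. Its derivative in $x_2$ is then constant, which forces $v_2=0$. If $v_1=0$, then $g'$ is affine and bounded, hence constant. If $v_1\ne0$, the affine function vanishes where $v_1x_1+v_3$ does and is therefore a multiple of it. So $g'$ is again constant. Both cases contradict $g''\not\equiv0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
The upper bound follows from \eqref{eq:env} and \eqref{eq:M}. For the lower bound we average over the step $z$. The term $j=0$ of \eqref{eq:Phi} survives, and all other terms become almost affine near the origin.

We may assume that $\lambda:=\|a\|\ge\|a'\|$, so $\lambda\in[1/\La,1]$. Only the projections of $y$ and $z$ onto a plane containing $a$ and $a'$ matter. By rotation invariance we may thus take $r=2$ and $a=\lambda e_1$. Let $q$ and $\Delta$ be as in Lemma~\ref{lem:compact} for the parameters $(a'/\lambda,\tau,\tau')$. Then $\Delta\ge\|\theta-\theta'\|$ and
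\[
\E_z[\Phi_\theta-\Phi_{\theta'}]=\bar q(\lambda y),\qquad\bar q=b_0q+\sum_{j\ne0}(-1)^jb_jq_j,\qquad q_j(x)=\E q(x+s_jZ).
\]
Here $Z\sim\mathcal N(0,\Id_2)$ and $s_j=|j|\lambda\La^2\ge\La$. For any unit vector $u$, the Cauchy--Schwarz inequality gives
\begin{align*}
|\partial_u^2q_j(x)|&=s_j^{-2}\,\big|\E\big[q(x+s_jZ)(\ip uZ^2-1)\big]\big|\\
&\le s_j^{-2}\sqrt2\,\kappa\Delta\big(1+\|x\|+\sqrt2s_j\big)\le4\kappa\Delta(1+\|x\|)/\La .
\end{align*}
By Taylor's formula at $0$, we get $[q_j]\le C_1\kappa\Delta/\La$ with an absolute constant $C_1$. Since $b_0\ge1/(2\sqrt\La)$, Lemma~\ref{lem:compact} yields
\[
[\bar q]\ge\frac{c_*\Delta}{2\sqrt\La}-\frac{C_1\kappa\Delta}{\La}\ge\frac\Delta\La .
\]
The vector $\lambda y$ has law $\mathcal N(0,\ell^2\Id_2)$ with $\ell=\lambda\La^6\in[1,\La^6]$. Its density is at least $\ell^{-2}$ times that of $Z$. By Jensen's inequality,
\[
\nL{\Phi_\theta-\Phi_{\theta'}}\ge\big(\E\,\bar q(\lambda y)^2\big)^{1/2}\ge\La^{-6}[\bar q]\ge\La^{-7}\Delta.\qedhere
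\]
\end{proof}

\section{Proofs: Parameter initialization}\label{app:init}

The algorithm works in rounds. Given the current estimates $\hat\theta_k$, define the residual $F$ and the score of a function $\psi$ by
\[
F=\sum_{k=1}^mF_k,\qquad F_k=\Phi_{\theta_k}-\Phi_{\hat\theta_k},\qquad S(\psi)=\E[2F\psi-\psi^2].
\]
Thus $S(\psi)$ is the decrease of $\nL F^2$ when $\psi$ is subtracted from $F$. Each round draws $16\La^2+1$ new blocks of
\[
n=\big\lceil\La^{68}(m+\sigma^2/\eps^2)\big\rceil
\]
samples. For each sample it computes a noisy value $\widetilde F(\omega)$ of the residual from $2\La+1$ queries. The estimate $\widehat S(\psi)$ is the median of the block averages of $2\widetilde F\psi-\psi^2$. Put $\rho_0=1/(20\La^2)$.

\begin{algo}[Parameter initialization]\label{alg:init}\leavevmode
\begin{enumerate}
\item \emph{First round.} Set all $\hat\theta_k=0$. Let $\mathcal G$ be the set of $(a,\tau)\in\Theta\cap\La^{-18}\mathbb Z^{r+1}$ with $a\ne0$, and compute $\widehat S(\Phi_\theta)$ for all $\theta\in\mathcal G$. Repeat $m$ times: select a remaining point $(a,\tau)$ with the largest estimate, and delete all $(a',\tau')$ with $\sn(a,a')\le1/(2\La)$. The selected points become $\hat\theta_1,\dots,\hat\theta_m$. Set $\rho=\rho_0$.
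\item \emph{Later rounds.} While $\rho>\eps$, let
\[
\mathcal G_k=\big\{P_\Theta(\hat\theta_k+v):v\in\rho\La^{-18}\mathbb Z^{r+1},\ \|v\|\le\rho\big\}.
\]
Simultaneously for all $k$, replace $\hat\theta_k$ by a maximizer of $\widehat S(\Phi_\theta-\Phi_{\hat\theta_k})$ over $\theta\in\mathcal G_k$. Then replace $\rho$ by $\rho_0\rho$.
\end{enumerate}
\end{algo}

\paragraph{Proof sketch of Proposition~\ref{prop:init}.}
At scale $\rho$, the next lemma estimates all scores to within $\La^{-19}\rho^2$. Almost orthogonality reduces each score to the distance from a single true neuron. Lemma~\ref{lem:stab} then shows that the round reduces the parameter error to $\rho_0\rho$.

\begin{lemma}\label{lem:score}
Under the assumptions of Proposition~\ref{prop:init}, let $\rho\in[\eps,1]$. Let $F$ and a family of at most $e^{\La^2}$ functions $\psi$ be fixed before a round, with
\begin{equation}\label{eq:hyp}
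|F|\le m\rho M,\qquad\nL F^2\le2m\La^{14}\rho^2,\qquad|\psi|\le\rho M.
\end{equation}
With probability at least $1-e^{-2\La}$, every sample of the round has $M\le\La^7$, and $|\widehat S(\psi)-S(\psi)|\le\La^{-19}\rho^2$ for all $\psi$ in the family.
\end{lemma}

\begin{proof}
Since $\sum_jb_j=1$, we have $\widetilde F=F+\bar\xi_0+\bar\xi$. Here $|\bar\xi_0|\le\eta$, and $\bar\xi$ is centered Gaussian, independent of $\omega$, with variance at most $\sigma^2$. The variables $X=2(F+\bar\xi)\psi-\psi^2$ are independent across samples and have mean $S(\psi)$. Splitting according to whether $M\le\La^7$, and using \eqref{eq:M}, we get
\[
\nL{F\psi}\le\La^7\rho\nL F+m\rho^2\sqrt\zeta\le\big(\sqrt{2m}\,\La^{14}+1\big)\rho^2.
\]
Also $\nL\psi\le\La^7\rho$ and $\nL{\psi^2}\le\La^{14}\rho^2$. Hence
\[
(\E X^2)^{1/2}\le6\sqrt m\,\La^{14}\rho^2+2\La^7\sigma\rho\le8\sqrt n\,\La^{-20}\rho^2.
\]
By Chebyshev's inequality, each block average of $X$ is within $16\La^{-20}\rho^2$ of $S(\psi)$ with probability at least $3/4$. By Hoeffding's inequality, their median is this close with probability at least $1-e^{-2\La^2}$.

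The round has at most $e^{5\La}$ samples, so all have $M\le\La^7$ with probability at least $1-e^{5\La}\zeta$. In that case the errors $\bar\xi_0$ change each block average, and hence the median, by at most $2\eta\La^7\rho\le2\La^{-20}\rho^2$. The total error is at most $18\La^{-20}\rho^2\le\La^{-19}\rho^2$. By a union bound, the failure probability is at most $e^{-\La^2}+e^{5\La}\zeta\le e^{-2\La}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:init}]
Since $\eps\ge e^{-\La}$, there are at most $\La$ rounds. The number of queries is therefore at most $\La(16\La^2+1)(2\La+1)n\le\La^{73}(m+\sigma^2/\eps^2)$, and their locations do not depend on the answers. Each round tests at most $m\La^{19(r+1)}\le e^{\La^2}$ functions, which gives the running time.

We verify \eqref{eq:hyp} in each round, given that the earlier rounds succeeded, and then work on the event of Lemma~\ref{lem:score}. The total failure probability is at most $\La e^{-2\La}\le e^{-\La}$. We will use that
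\begin{equation}\label{eq:tiny}
8m^2\zeta\le\La^{-19}\rho^2\qquad\text{for all }\rho\ge e^{-\La}.
\end{equation}

\emph{First round.} Take $\rho=1$. Here $F_k=\Phi_{\theta_k}$, and $|\Phi_\theta|\le M$ on $\Theta$. By \eqref{eq:near}, $\nL F^2\le m\La^{14}+m^2\zeta$. So \eqref{eq:hyp} holds. Consider the disjoint cones
\[
\mathcal C_k=\big\{(a,\tau)\in\mathcal G:\sn(a,a_k)<1/(5\La)\big\}.
\]
If $\theta=(a,\tau)\in\mathcal G\setminus\mathcal C_l$, then $\dist(a_l,\R a)\ge1/(5\La^2)$, so $|\E[\Phi_{\theta_l}\Phi_\theta]|\le\zeta$ by Lemma~\ref{lem:orth}. With \eqref{eq:tiny}, this shows that $\widehat S(\Phi_\theta)\le2\La^{-19}$ outside all cones, and that
\begin{equation}\label{eq:cone}
\Big|\widehat S(\Phi_\theta)-\nL{\Phi_{\theta_k}}^2+\nL{\Phi_{\theta_k}-\Phi_\theta}^2\Big|\le2\La^{-19}\qquad\text{for }\theta\in\mathcal C_k.
\end{equation}

Round the coordinates of $\theta_k$ towards zero. This gives a grid point $\theta_k'\in\mathcal C_k$ within $\La^{-17}$ of $\theta_k$, so $\nL{\Phi_{\theta_k}-\Phi_{\theta_k'}}^2\le\La^{-20}$. Lemma~\ref{lem:stab}, applied to $\theta_k$ and $(0,\tau_k)$, gives $\nL{\Phi_{\theta_k}}^2\ge\La^{-16}$. Hence $\widehat S(\Phi_{\theta_k'})\ge\La^{-16}-3\La^{-19}$, which exceeds every estimate outside the cones.

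Two points of one cone have $\sn<2/(5\La)$, and points of different cones have $\sn>3/(5\La)$. Selecting a point of $\mathcal C_k$ therefore deletes all of $\mathcal C_k$ and no point of another cone. By induction, the algorithm selects exactly one point in each cone, and this point maximizes $\widehat S$ there. Label it $\hat\theta_k$. Comparing it with $\theta_k'$ in \eqref{eq:cone} gives $\nL{\Phi_{\theta_k}-\Phi_{\hat\theta_k}}^2\le5\La^{-19}$. By Lemma~\ref{lem:stab},
\[
\|\hat\theta_k-\theta_k\|\le\sqrt5\,\La^{-5/2}\le\rho_0 .
\]

\emph{Later rounds.} Suppose that $\hat\theta_k\in\Theta$ and $\|\hat\theta_k-\theta_k\|\le\rho$ for all $k$, where $\eps<\rho\le\rho_0$. Then $|F_k|\le\rho M$. The map $P_\Theta$ is non-expansive, so every $\theta\in\mathcal G_k$ is within $\rho$ of $\hat\theta_k$ and within $2\rho\le1/(10\La^2)$ of $\theta_k$. Thus $\psi=\Phi_\theta-\Phi_{\hat\theta_k}$ satisfies $|\psi|\le\rho M$. By \eqref{eq:near},
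\[
|\E[F_kF_l]|\le4\zeta,\qquad|\E[\psi F_l]|\le4\zeta\qquad\text{for }l\ne k.
\]
The first bound and \eqref{eq:tiny} give \eqref{eq:hyp}. Since $F_k-\psi=\Phi_{\theta_k}-\Phi_\theta$, the second gives
\[
\Big|\widehat S(\psi)-\nL{F_k}^2+\nL{\Phi_{\theta_k}-\Phi_\theta}^2\Big|\le2\La^{-19}\rho^2.
\]
Rounding $\theta_k-\hat\theta_k$ towards zero and projecting shows that $\mathcal G_k$ contains a point within $\La^{-17}\rho$ of $\theta_k$. As in the first round, the maximizer $\theta$ then satisfies $\nL{\Phi_{\theta_k}-\Phi_\theta}^2\le5\La^{-19}\rho^2$. Lemma~\ref{lem:stab} gives $\|\theta-\theta_k\|\le\rho_0\rho$, which completes the induction.
\end{proof}

\section{Proofs: Local convergence and weight recovery}\label{app:local}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
We bound the Jacobian from below, first in expectation and then on the batch, and finally apply Lemma~\ref{lem:chord}.

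\emph{Step 1: expectation.} Let $V(\omega)\in\R^{m(r+1)}$ have the blocks $V_k=\nabla_\theta\Phi_\theta(\omega)|_{\theta=\theta_k}$, so that $\|V\|^2\le mM^2$. Let $v,v'\in\R^{r+1}$ be unit vectors. At an interior point $\theta$ of $\Theta$ with $\|a\|>1/\La$, differentiating the lower bound of Lemma~\ref{lem:stab} gives $\nL{\ip{\nabla_\theta\Phi_\theta}{v}}\ge\La^{-7}$. Each $\theta_k$ is a limit of such points. Both limits are justified by \eqref{eq:env} and \eqref{eq:M}, so $\E[V_kV_k^\top]\succeq\La^{-14}\Id$.

For $k\ne l$, put $s=e^{-3\La}$. Both $\ip{V_k}{v}$ and $(\Phi_{\theta_k+sv}-\Phi_{\theta_k})/s$ are bounded by $M$, and they differ by at most $sM^2/2$. The same holds for $l$ and $v'$. By \eqref{eq:near},
\[
\big|\E[\ip{V_k}{v}\ip{V_l}{v'}]\big|\le4\zeta s^{-2}+s\,\E M^3\le e^{-2\La}.
\]
Together with \eqref{eq:M}, this gives
\[
\E\big[VV^\top\mathbf 1_{M\le\La^7}\big]\succeq\big(\La^{-14}-me^{-2\La}-m\zeta\big)\Id\succeq\tfrac12\La^{-14}\Id.
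\]

\emph{Step 2: the batch.} Let $n_0=m\La^{30}$ be the number of samples. Apply \eqref{eq:chernoff} to the matrices $VV^\top\mathbf 1_{M\le\La^7}$, whose norms are at most $m\La^{14}$. With probability at least
\[
1-m(r+1)e^{-\La^2/16}-n_0\zeta\ge1-e^{-\La},
\]
all samples have $M\le\La^7$ and $\sum_\omega V(\omega)V(\omega)^\top\succeq\frac14n_0\La^{-14}\Id$. The first property gives $\kappa(1+\|y_i\|)\le\La^7$.

Each $V(\omega)$ is the combination, with coefficients $(-1)^jb_j$, of the $2\La+1$ rows of $\sqrt{N_0}\,H'(\bth)$ that belong to $\omega$. Since $\sum_jb_j^2\le1$, every unit vector $v\in\R^{m(r+1)}$ satisfies
\[
\|H'(\bth)v\|^2\ge\frac1{N_0}\sum_\omega\ip{V(\omega)}{v}^2\ge\frac{\La^{-14}}{4(2\La+1)}\ge4\La^{-16}.
\]

\emph{Step 3: convergence.} As a function of the parameters, the value of the network at $y_i$ has a block diagonal Hessian of norm at most $\kappa(1+\|y_i\|)^2\le\La^{14}$. So $H'$ is $\La^{14}$-Lipschitz, and $\|H'-J\|\le\La^{-9}$ on $\mathcal K$. The assumption on $\hat\bth$ implies $\bth\in\mathcal K$. Hence $s_{\min}(J)\ge2\La^{-8}-\La^{-9}\ge\La^{-8}$. Since $\|d-H(\bth)\|\le\eta$, Lemma~\ref{lem:chord} gives $\|\tilde\bth-\bth\|\le2^{-t}+2\La^8\eta$.
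\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lift}]
We have $\|\tilde\bth-\hat\bth\|\le\La^{-23}/m$ by construction, and $\|v\|\le\La^{-9}/m$ on $[-\beta,\beta]^m$. The $(i,k)$ entry of $G'(v)-B$ has modulus at most $\La^7\|\tilde\theta_k-\hat\theta_k\|+\kappa|v_k|$. So, on this cube,
\[
\|G'(v)-B\|\le\sqrt m\,\big(\La^7\|\tilde\bth-\hat\bth\|+\kappa\|v\|\big)\le\frac{\La^{-16}+\kappa\La^{-9}}{\sqrt m}\le\frac\nu2 .
\]
Fix $j$. Let $v^*=(\beta W_{jk})_k\in[-\beta,\beta]^m$ and $\delta=\eta+2^{-t}$. By \eqref{eq:liftq}, the $i$-th answer differs from $G(v^*)_i$ by at most
\[
\eta+\La^7\sqrt m\,\|\tilde\bth-\bth\|\le3\La^{15}\sqrt m\,\delta .
\]
The vector of answers is therefore within $3\La^{15}m\delta$ of $G(v^*)$. By Lemma~\ref{lem:chord} and \eqref{eq:B},
\[
\|v^{(t)}-v^*\|\le2^{-t}+12\La^{23}m^{3/2}\delta\le13\La^{23}m^{3/2}\delta .
\]
Divide by $\beta$ and sum the squares over the $D$ rows.
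\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:noisy}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the event of Lemma~\ref{lem:proj}. The accuracy $\eps=\La^{-23}m^{-3/2}$ is at least $e^{-\La}$, because $m\le e^{\La/2}$. Also $\eta\le\La^{-27}\eps$ by assumption. So Proposition~\ref{prop:init} applies, and its output is a valid starting point for Proposition~\ref{prop:local}. All three events hold with probability at least $1-1/(2m)-2e^{-\La}\ge1-1/m$. Adding the bounds of Propositions~\ref{prop:local} and~\ref{prop:lift} gives \eqref{eq:main}.

The number of queries is at most $m\La^{73}+N_0+mD\le m\La^{74}+mD$. They do not depend on $t$, because the rows of $B$ are selected using $\hat\bth$. Their norms are at most $\sqrt{Dr}\,\La^7+\beta\le\La^8\sqrt D$.

Step 2 takes time $\poly(m,D,\La)$, since $\La^r\le\La^2m^{10}$. On the events above, steps 3 and 4 take time $t\cdot\poly(m,D,\La)$. Outside these events, we stop the algorithm if a step is undefined or exceeds this bound.
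\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Draw $A$ as before and, independently, a uniformly random orthonormal basis $u_1,\dots,u_D$ of $\R^D$. Let
\[
A_j=\big[A\,\big|\,T^{-1}\sqrt D\,u_j\big]\in\R^{D\times(r+1)},\qquad c_{jk}=T^{-1}\sqrt D\,\ip{u_j}{w_k}.
\]
The network $h_j(y)=f(A_jy)$ has the weights $(a_k,c_{jk})$. By \eqref{eq:cap}, all $|c_{jk}|\le1/2$ with probability at least $1-2mDe^{-T^2/8}$. Appending a coordinate cannot decrease the distance from one weight to the span of another. So, on this event and that of Lemma~\ref{lem:proj}, every $h_j$ is $\La$-regular.

Run Algorithm~\ref{alg:init} on each $h_j$ with accuracy $\eps'=\eps/(5\La)$. The choice of $\La$ ensures that $\eps'\ge e^{-\La}$, $\sigma\le e^\La$ and $\eta\le\La^{-27}\eps'$. By Proposition~\ref{prop:init}, the total failure probability is at most
\[
\frac1{2m}+2mDe^{-T^2/8}+De^{-\La}\le\frac1m .
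\]

We match the outputs of different runs by their first $r$ coordinates. For the same neuron these are within $2/(5\La)$ of each other. For different neurons they are at least $3/(5\La)$ apart, since $\|a_k-a_l\|\ge1/\La$. After matching, take $\tilde\tau_k$ from the first run and set
\[
\tilde w_k=\frac T{\sqrt D}\sum_{j=1}^D\hat c_{jk}u_j .
\]
Then $\|\tilde w_k-w_k\|+|\tilde\tau_k-\tau_k|\le(T+1)\eps'\le\eps$.

The queries are non-adaptive and have norm at most $\sqrt{D(r+1)}\,\La^7\le\La^8\sqrt D$. Their number is at most $D\La^{73}(m+25\La^2\sigma^2/\eps^2)\le\La^{76}D(m+\sigma^2/\eps^2)$. The running time follows from $\La^{r+1}\le\La^3m^{10}$.
\end{proof}

\section{Proofs: Lower bounds}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We may assume that exactly $N$ queries are made. In (i) and (ii) it suffices to treat deterministic algorithms, by conditioning on the random seed.

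(i) On the ball of radius $R$ we have $|f|\le L:=m(|g(0)|+\kappa(R+\tau_\infty))$. So there are at most $((2L+3)/\eta)^N$ sequences of answers, and at most as many outputs. The set $\mathbb S^{D-1}\times I$ has dimension $D$. A fixed output is therefore $K\eta$-accurate with probability at most $m!\,(C_2K\eta)^{mD}$, where $C_2$ depends only on $D$ and $\tau_\infty$. The success probability is at most $C'\eta^{mD-N}\le C'\eta$.

(ii) Let $\mathcal P_0=(\mathbb S^{D-1}\times(-\tau_\infty,\tau_\infty))^m$, and suppose that the set $\mathcal S\subset\mathcal P_0$ of correctly recovered networks has positive volume. We construct connected analytic submanifolds $\mathcal P_i$ of dimension at least $mD-i$, such that the first $i$ answers are constant on $\mathcal P_i$ and $\mathcal S\cap\mathcal P_i$ has positive volume in $\mathcal P_i$.

Given $\mathcal P_i$, the next query is the same at all of its points. So the next answer is an analytic function on $\mathcal P_i$. If it is constant, let $\mathcal P_{i+1}=\mathcal P_i$. Otherwise its critical set has volume zero. By the coarea formula, the regular part of some level set then meets $\mathcal S$ in positive volume. The same is true of one of its countably many components, which we take as $\mathcal P_{i+1}$.

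Since $\dim\mathcal P_N\ge1$, the set $\mathcal S\cap\mathcal P_N$ is infinite. But the output is constant on $\mathcal P_N$ and is correct for at most $m!$ points, a contradiction.

(iii) We use Assouad's method. Fix the shifts and $m$ unit weights separated by $2\gamma$, rotated so that $w_1=e_D$. Put $\alpha=4\eps/\sqrt{D-1}$. For $u\in\{\pm1\}^{D-1}$, replace $w_1$ by the unit vector
\[
w(u)=\big(\alpha u,\sqrt{1-16\eps^2}\big).
\]
Since $\|w(u)-e_D\|\le5\eps\le\gamma/4$, condition \ref{M3} holds. Estimate $u$ by the signs of the first $D-1$ coordinates of the returned weight closest to $e_D$. When \eqref{eq:noisy} holds, this weight is within $\eps$ of $w(u)$, so at most a fraction $1/16$ of the signs is wrong. For uniform $u$, the expected fraction of wrong signs is thus at most $1/16+1/4=5/16$.

Let $\Prob_u$ be the law of the seed, the queries $x_1,\dots,x_N$ and the answers. Let $u^j$ be $u$ with its $j$-th sign flipped, and let $\bar d$ be the average over $u$ and $j$ of the total variation distance between $\Prob_u$ and $\Prob_{u^j}$. The expected fraction of wrong signs is at least $(1-\bar d)/2$, so $\bar d\ge3/8$.

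Flipping $u_j$ changes $f(x)$ by at most $2\kappa\alpha|\ip x{e_j}|$. By the chain rule for relative entropy,
\[
\mathrm{KL}(\Prob_u\|\Prob_{u^j})\le\frac{2\kappa^2\alpha^2}{\sigma^2}\,\E_u\sum_{i=1}^N\ip{x_i}{e_j}^2 .
\]
Averaging, and using the inequalities of Pinsker and Jensen, we obtain
\[
\frac9{64}\le\bar d^{\,2}\le\frac{\kappa^2\alpha^2NR^2}{\sigma^2(D-1)}=\frac{16\kappa^2\eps^2NR^2}{\sigma^2(D-1)^2}.\qedhere
\]
\end{proof}

\section{Auxiliary results}

We use three standard inequalities. For $Z\sim\mathcal N(0,\Id_n)$, Markov's inequality applied to $e^{\|Z\|^2/4}$ gives
\begin{equation}\label{eq:chi}
\Prob(\|Z\|>s)\le2^{n/2}e^{-s^2/4}.
\end{equation}
For $u$ uniform on $\mathbb S^{D-1}$ and $\|w\|\le1$, the spherical cap bound \cite[Lemma 2.2]{Ball} gives
\begin{equation}\label{eq:cap}
\Prob(|\ip uw|\ge s)\le2e^{-Ds^2/2}.
\end{equation}
Finally, let $X_i$ be independent positive semidefinite $n\times n$ matrices with $\|X_i\|\le L$, and let $\mu=\lambda_{\min}(\sum_i\E X_i)$. The matrix Chernoff bound \cite[Corollary 5.2 and Remark 5.3]{Tropp} states that
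\begin{equation}\label{eq:chernoff}
\Prob\Big(\lambda_{\min}\Big(\sum_iX_i\Big)\le\frac\mu2\Big)\le n\,e^{-\mu/(8L)}.
\end{equation}

The last two lemmas are also standard, and we include their short proofs. The second is the barycentric spanner construction of \cite{AK}.

\begin{lemma}\label{lem:chord}
Let $H$ be $C^1$ and $\mathcal K$ be closed and convex. Suppose that $s_{\min}(J)\ge\mu>0$ and $\|H'-J\|\le\mu/2$ on $\mathcal K$. For $v^{(0)},v^*\in\mathcal K$, the iteration \eqref{eq:chord} satisfies
\[
\|v^{(t)}-v^*\|\le2^{-t}\|v^{(0)}-v^*\|+\frac2\mu\|d-H(v^*)\|.
\]
\end{lemma}

\begin{proof}
For $v\in\mathcal K$, let $\bar J$ be the average of $H'$ on the segment from $v^*$ to $v$. Since $J^+J=\Id$,
\[
v+J^+(d-H(v))-v^*=J^+(J-\bar J)(v-v^*)+J^+(d-H(v^*)).
\]
This vector has norm at most $\frac12\|v-v^*\|+\|d-H(v^*)\|/\mu$. The projection does not increase the distance to $v^*$, and the claim follows by induction.
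\end{proof}

\begin{lemma}\label{lem:rows}
Let $Q\in\R^{N\times m}$ have entries bounded by $\kappa$, and let $s_{\min}(Q)\ge\mu\sqrt N>0$. In time $\poly(N,\log(2\kappa/\mu))$ one can select $m$ rows of $Q$ that form a matrix $B$ with $s_{\min}(B)\ge\mu/(2\sqrt m)$.
\end{lemma}

\begin{proof}
For every proper subspace of $\R^m$, some row of $Q$ has distance at least $\mu$ from it. This follows by applying the hypothesis to a unit normal vector. So choosing $m$ times the row farthest from the span of the rows already chosen gives $|\det B|\ge\mu^m$.

While some entry $(i,k)$ of $QB^{-1}$ has modulus above $2$, replace the $k$-th row of $B$ by the $i$-th row of $Q$. Each swap at least doubles $|\det B|$. By Hadamard's inequality $|\det B|\le(\kappa\sqrt m)^m$, so there are at most $m\log_2(\kappa\sqrt m/\mu)$ swaps. At the end $\|QB^{-1}\|\le2\sqrt{Nm}$. Hence $\mu\sqrt N\|v\|\le\|Qv\|\le2\sqrt{Nm}\,\|Bv\|$ for all $v$.
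\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ADFM} R.~Asselineau, P.~Derbez, P.-A.~Fouque, B.~Minaud. Cryptanalytic extraction of deep neural networks with non-linear activations. IACR ePrint 2026/253.

\bibitem{AK} B.~Awerbuch, R.~Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.} 74 (2008).

\bibitem{Ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, Cambridge University Press, 1997.

\bibitem{CKM} S.~Chen, A.~Klivans, R.~Meka. Efficiently learning any one hidden layer ReLU network from queries. NeurIPS 2021. arXiv:2111.04727.

\bibitem{DG} A.~Daniely, E.~Granot. An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network. ICLR 2023. arXiv:2105.09673.

\bibitem{Dasgupta} S.~Dasgupta. Learning mixtures of Gaussians. FOCS 1999.

\bibitem{DKS} I.~Diakonikolas, D.~Kane, A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.

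\bibitem{FKMR} M.~Fornasier, T.~Klock, M.~Mondelli, M.~Rauchensteiner. Finite sample identification of wide shallow neural networks with biases. arXiv:2211.04589, 2022 (the version quoted here). Journal version: Efficient identification of wide shallow neural networks with biases, \emph{Appl. Comput. Harmon. Anal.} 77 (2025), 101749.

\bibitem{FVD} M.~Fornasier, J.~Vyb\'iral, I.~Daubechies. Robust and resource efficient identification of shallow neural networks by fewest samples. arXiv:1804.01592.

\bibitem{GT} P.~Grohs, M.~Tr\"odler. Full rank and stable sampling of tanh networks. arXiv:2611.25867.

\bibitem{JSA} M.~Janzamin, H.~Sedghi, A.~Anandkumar. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv:1506.08473.

\bibitem{KMV} A.~Kalai, A.~Moitra, G.~Valiant. Efficiently learning mixtures of two Gaussians. STOC 2010.

\bibitem{Liu} A.~Liu. Provably extracting the features from a general superposition. arXiv:2512.15987.

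\bibitem{MZ} S.~Mallat, Z.~Zhang. Matching pursuits with time-frequency dictionaries. \emph{IEEE Trans. Signal Process.} 41 (1993).

\bibitem{OSSW} K.~Oko, Y.~Song, T.~Suzuki, D.~Wu. Learning sum of diverse features: computational hardness and efficient gradient-based training for ridge combinations. arXiv:2406.11828.

\bibitem{SX} J.~Siegel, J.~Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365.

\bibitem{Sontag} E.~Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.} 12 (2002), 553--583.

\bibitem{Sussmann} H.~Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. \emph{Neural Networks} 5 (1992).

\bibitem{Tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12 (2012).

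\end{thebibliography}

\end{document}
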